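# A SHARP LOWER BOUND FOR THE VERDINELLI–WASSERMAN DENSITY ESTIMATE AT NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

Verdinelli and Wasserman extended the normal family by an infinite Legendre exponential family, leaving the location and scale free. They proved consistency results but no rate for the density estimate. We find the rate, with the exact constant in the exponent, when the data come from a fixed finite mixture of two or more normals. For the prior weights $c_j=2^j$ of their examples, the $L_1$ error of the Bayes estimate in the untruncated model is
$$\exp\{-(\kappa+o_P(1))(\log_2 n)^{2/3}(\log\log n)^{1/3}\},$$
where $\kappa$ is determined by the widest component and the complex zeros of the mixture. This is slower than every power of $n$. The scale parameter drifts to infinity at an explicit rate, and the same exponent governs the second-order term of the Bayes factor. Among the weights $c_j=\exp(bj^\gamma)$, no polynomial rate holds at these mixtures if $\gamma>2/3$, while the rate is nearly parametric if $0<\gamma\le 2/3$.

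## 1. Introduction.

A Bayesian test of fit supplies an alternative model along with its verdict. When the nominal model is rejected, inference rests on that alternative, so it matters how quickly the alternative learns the true density. Verdinelli and Wasserman (1998), hereafter VW, test normality against the densities
$$\sigma^{-1}\varphi(z)\,g(\Phi(z)),\qquad z=(y-\mu)/\sigma .$$
Here $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\log g$ is a Legendre series whose $j$th coefficient has prior standard deviation $\tau/c_j$. Their consistency theorems ask that $c_j$ grow quickly enough. Their numerical work uses $c_j=2^j$, with the normal mixtures of Marron and Wand (1992) as test cases. The rate of the density estimate is left open in their Section 9.

Our aim is to find how far consistency can be improved at such test cases. Normal mixtures are entire functions, so one might expect a prior on analytic functions to estimate them at almost the rate $n^{-1/2}$. Suitable Dirichlet mixtures do achieve that rate [Ghosal and van der Vaart (2001)]. We show that with $c_j=2^j$ the VW estimate has no polynomial rate at any finite normal mixture with two or more components, and we give matching upper and lower bounds.

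Earlier work on rates is of three kinds. First, the theory of Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001) gives upper bounds for series and Gaussian process priors with no unknown transformation. See Scricciolo (2006), van der Vaart and van Zanten (2008), Rivoirard and Rousseau (2012) and Luo and Luo (2026).

Second, there are lower bounds for Gaussian priors. Castillo (2008) obtains them from the concentration function; for densities, his lower bound is in the uniform norm. In regression, van der Vaart and van Zanten (2011) show that an analytic prior can have a logarithmic rate when the truth has finite smoothness.

Third, and closest to our setting, Tokdar, Jiang and Cunningham (2022) study the VW construction around the generalized Pareto family, with a random bandwidth. They obtain polynomial upper bounds when the nominal parameter lies in a compact set and the truth belongs to the model with $\log g$ Hölder smooth on $[0,1]$. They also observe numerically that a free scale moves to a value which makes $g$ flatter.

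None of these results covers our problem, where a lower bound must hold simultaneously for all $(\mu,\sigma)$ and the best $\sigma$ is unbounded. Briefly, the mechanism is as follows. With $c_j=2^j$, only about $m=\log_2 n$ terms of the series are usable. To fit the tails to accuracy $e^{-\lambda}$, the scale must satisfy $\sigma^2\gtrsim\lambda/\log m$. But a large scale compresses the center of the data into a short interval, where the complex zeros of the density force $\lambda\lesssim m/\sigma$.

Balancing a map parameter against complex singularities is a familiar idea in spectral methods [Boyd (1982)]. The work here lies in proving both constraints, with sharp constants, for arbitrary polynomials and arbitrary $(\mu,\sigma)$, assuming only closeness in Hellinger distance.

We describe the model in Section 2 and state the results in Section 3. In Section 4 we solve the approximation problem, and in Section 5 we pass to the posterior. Section 6 contains closing remarks. Two elementary lemmas are proved in the Appendix.

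## 2. The model and the prior.

Let $\phi_1,\phi_2,\ldots$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$, so that $\|\phi_j\|_\infty=\sqrt{2j+1}$. The model consists of the densities
$$h(y)=\sigma^{-1}\varphi(z)\,g(\Phi(z)\mid\psi),\qquad g(u\mid\psi)\propto\exp\Big\{\sum_{j\ge1}\psi_j\phi_j(u)\Big\},$$
where $z=(y-\mu)/\sigma$ and $g$ integrates to 1. We identify $h$ with its parameter $(\mu,\sigma,\psi)$. The *truncated model* $\mathscr H_m$ is defined by $\psi_j=0$ for $j>m$, with no other restriction.

The prior $\Pi$ is that of VW. The pair $(\mu,\sigma)$ has the measure $d\mu\,d\sigma/\sigma$. Independently, $\tau$ is the absolute value of a $N(0,w^2)$ variable, with $w>0$ fixed. Given $\tau$, the $\psi_j$ are independent $N(0,\tau^2/c_j^2)$. We take
$$c_j=\exp(bj^\gamma),\qquad b>0,\ \gamma>0 .$$
The geometric weights of VW correspond to $\gamma=1$.

Let $\hat h_n$ be the posterior mean of $h$. Let $B_n$ be the Bayes factor for the normal model against this one, with $d\mu\,d\sigma/\sigma$ used in both.

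Throughout, $Y_1,Y_2,\ldots$ are independent with the fixed density
$$p(y)=\sum_{i=1}^k \frac{p_i}{s_i}\,\varphi\Big(\frac{y-a_i}{s_i}\Big),\qquad k\ge2, \tag{1}$$
where the $p_i$ are positive and the pairs $(a_i,s_i)$ are distinct.

We write $H^2(p,h)=\int(\sqrt p-\sqrt h)^2$ and $D(p\|h)=\int p\log(p/h)$. Recall that $\|h-p\|_1\le2H$ and $H^2\le D$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $p$, the prior and any quantity declared fixed.

## 3. Rates of convergence.

Two features of $p$ enter the results:
$$s=\max_i s_i,\qquad d=\min\{|\Im\zeta|:\ \zeta\in\mathbb C,\ p(\zeta)=0\}.$$
Lemma 4.1 shows that the minimum exists and is positive. Define
$$\kappa=\Big(\frac{2d^2}{3\pi s^2}\Big)^{1/3},\qquad \Lambda(m)=\kappa\, m^{2/3}(\log m)^{1/3},\qquad \sigma_*(m)=\Big\{\frac{3s^2\Lambda(m)}{\log m}\Big\}^{1/2}.$$
These quantities satisfy
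$$\Lambda(m)=\sqrt{2/\pi}\;dm/\sigma_*(m). \tag{2}$$
Let $J_n=(b^{-1}\log n)^{1/\gamma}$ and $\Lambda_n=\Lambda(J_n)$. Let $D_0>0$ be the minimum of $D(p\|f)$ over normal densities $f$.

**THEOREM 3.1.** *Let $p$ be as in (1) and let $\gamma>2/3$.*

(i) *For every $\varepsilon>0$, the posterior probability that*
$$e^{-(1+\varepsilon)\Lambda_n}\le\|h-p\|_1\le 2H(p,h)\le e^{-(1-\varepsilon)\Lambda_n}\quad\text{and}\quad\Big|\frac{\sigma}{\sigma_*(J_n)}-1\Big|\le\varepsilon$$
*tends to 1 in probability.*

(ii) *Both $\|\hat h_n-p\|_1$ and $H(p,\hat h_n)$ equal $\exp\{-(1+o_P(1))\Lambda_n\}$.*

(iii) $n^{-1}\log B_n=-D_0+\exp\{-(2+o_P(1))\Lambda_n\}$.

For $\gamma>2/3$ we have $\log\log n\ll\Lambda_n\ll\log n$. Thus the error decreases faster than every negative power of $\log n$ and more slowly than every negative power of $n$. The restriction on $\gamma$ is sharp.

**THEOREM 3.2.** *Let $p$ be as in (1) and let $0<\gamma\le2/3$. For every $\varepsilon>0$, the posterior probability that $H(p,h)\le n^{-1/2+\varepsilon}$ tends to 1 in probability, and $H(p,\hat h_n)=O_P(n^{-1/2+\varepsilon})$.*

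Both theorems come from an analysis of the truncated model, which involves no prior.

**THEOREM 3.3.** *Let $p$ be as in (1) and let $m\to\infty$.*

(i) *The infima of $H^2(p,h)$ and of $D(p\|h)$ over $\mathscr H_m$ both equal $\exp\{-(2+o(1))\Lambda(m)\}$.*

(ii) *Let $\delta_m\to0$ and let $\mathscr N_m=\{h\in\mathscr H_m: H(p,h)\le e^{-(1-\delta_m)\Lambda(m)}\}$. Then $\sigma/\sigma_*(m)\to1$ uniformly on $\mathscr N_m$. Moreover, uniformly over all mixtures $\bar h$ of members of $\mathscr N_m$,*
$$\|\bar h-p\|_1=\exp\{-(1+o(1))\Lambda(m)\}.$$

**EXAMPLE.** For two components with a common standard deviation $s$, we have $d=\pi s^2/|a_1-a_2|$, whatever the weights. The bimodal density of Marron and Wand has means $\pm1$ and $s=2/3$, so $\kappa=(2\pi/27)^{1/3}$.

## 4. Approximation by the truncated model.

In this section we prove Theorem 3.3. The upper bound is an explicit construction. The lower bound takes two lemmas, one for the tails and one for the center.

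### 4.1. *Preliminaries.*

Among the components with $s_i=s$, let $a_+$ be the largest mean and let $p_+$ be the corresponding weight. Define $r$ by
$$p(y)=p_+s^{-1}\varphi((y-a_+)/s)\{1+r(y)\}.$$
Then
$$r(a_++sz)=\sum_{i=1}^{k-1}A_i\exp(-\beta_iz^2+\alpha_iz). \tag{3}$$
Here $A_i>0$, the pairs $(\beta_i,\alpha_i)$ are distinct, and for each $i$ either $\beta_i>0$ or $\beta_i=0>\alpha_i$.

**LEMMA 4.1.** *Let $S=\{y:\Re y\ge C_0,\ |\Im y|\le\Re y/2\}$, with $C_0$ large enough.*

(a) *On $S$, $|r(y)|+|r'(y)|\le e^{-c\Re y}\le 1/2$.*

(b) *The function $p$ has a complex zero. It has only finitely many zeros in each horizontal strip of finite width.*

(c) *For fixed $0<\eta<1$, $\log p$ continues analytically to $U_\eta=S\cup(-S)\cup\{|\Im y|\le(1-\eta)d\}$. There $|\log p|\le C(1+|y|^2)$ and $|p'/p|\le C(1+|y|)$. On the real line, $\log p(y)=-y^2/(2s^2)+O(1+|y|)$.*

Let $\bar\Phi=1-\Phi$. For $|\vartheta|<\pi/2$, define $z(\vartheta)$ by $2\Phi(z(\vartheta))-1=\sin\vartheta$, and let $\Delta(\vartheta)=\pi/2-|\vartheta|$.

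**LEMMA 4.2.** (a) *For real $x$ and $\rho$, $|\bar\Phi(x+i\rho)|\le e^{\rho^2/2}\bar\Phi(x)$.*

(b) *For each large $x$ there is $\rho(x)>0$ such that $\bar\Phi(x+i\rho(x))$ is real and $x\rho(x)=\pi-\pi x^{-2}+O(x^{-4})$.*

(c) *We have $z'(0)=\sqrt{\pi/2}$, and $z(\vartheta)^2\sim4\log(1/\Delta(\vartheta))$ as $\Delta(\vartheta)\to0$. The function $u\mapsto z(\vartheta+u)$ continues analytically to $|u|\le c\Delta(\vartheta)$, where $|z(\vartheta+u)-z(\vartheta)|\le C|u|/\Delta(\vartheta)$.*

For the proofs, see the Appendix.

We also use three classical inequalities for a polynomial $q$ of degree at most $m$ on an interval $I=[t_0,t_1]$ [Borwein and Erdélyi (1995)].

- *Remez.* If $|q|\le M$ on $I$ outside a set of relative length $\delta\le1/2$, then $|q|\le Me^{Cm\sqrt\delta}$ on $I$.
- *Bernstein.* If $|q|\le M$ on $I$ and $t=\frac12(t_0+t_1)+\frac12(t_1-t_0)\sin\vartheta$ with $\vartheta$ complex, then $|q(t)|\le Me^{m|\Im\vartheta|}$.
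- *Markov.* If $|q|\le M$ on $I$, then $|q'|\le2m^2M/|I|$ on $I$.

Suppose that $|q|\le M$ on $[0,1]$ outside a set of length at most $\delta\le1/2$. The first two inequalities then give
$$|q(t)|\le Me^{Cm\sqrt\delta}\qquad\text{for all complex }|t|\le\delta. \tag{4}$$

### 4.2. *A good approximation.*

**LEMMA 4.3.** *For large $m$ there is $h_m^\circ\in\mathscr H_m$ with $\mu=0$, $\sigma=\sigma_*(m)$, $\|\log g\|_\infty\le m$ and $D(p\|h_m^\circ)\le\exp\{-(2-o(1))\Lambda(m)\}$.*

**PROOF.** Fix $0<\eta<1/8$. Write $\Lambda=\Lambda(m)$, $\sigma=\sigma_*(m)=m^{1/3+o(1)}$ and $\Delta_1=m^{-1/3+\eta}$. Put
$$f(\vartheta)=\log\frac{\sigma p(\sigma z(\vartheta))}{\varphi(z(\vartheta))}\qquad\text{when }\Delta(\vartheta)\ge\Delta_1 .$$
Extend $f$ continuously to $[-\pi/2,\pi/2]$ by a constant at each end, and then to the real line as a function of $\sin\vartheta$. Lemmas 4.1(c) and 4.2(c) give $\|f\|_\infty=O(\Lambda)$ and $\|f'\|_\infty\le m^{1-\eta+o(1)}$.

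We smooth $f$ with a windowed sinc kernel, as in Helms and Thomas (1962). Let $l=\lceil\Lambda\rceil$, $N=(1-\eta)m$ and
$$G(u)=\Big\{\frac{\sin(\eta mu/l)}{\eta mu/l}\Big\}^l,\qquad K(u)=G(u)\frac{\sin Nu}{\pi u}.$$
The kernel $K$ is even, has integral 1, and has Fourier transform supported in $[-m,m]$. Hence $f_m=f*K$ is a trigonometric polynomial of degree at most $m$. It is invariant under $\vartheta\mapsto\pi-\vartheta$, so it is a polynomial of degree at most $m$ in $\sin\vartheta$.

Put $\delta=el/(\eta m)=m^{-1/3+o(1)}$. For complex $u$,
$$|G(u)|\le e^{\eta m|\Im u|}\min\{1,\ (\delta/(e|u|))^l\}. \tag{5}$$
In particular $\int|uK(u)|\,du\le\delta$, so
$$\|f_m-f\|_\infty\le m^{2/3-\eta+o(1)}=o(\Lambda). \tag{6}$$

Now suppose that $\Delta(\vartheta)\ge2\Delta_1$. Consider the rectangle $|\Re u|\le\delta$, $|\Im u|\le\delta'$, where $\delta'=(1-2\eta)\Lambda/m$. Since $\delta'\le\delta=o(\Delta_1)$, the function $z(\vartheta+u)$ is analytic there. We claim that $y=\sigma z(\vartheta+u)$ lies in $U_\eta$.

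To see this, fix $\vartheta_0>0$ such that $|z'|\le(1+\eta)\sqrt{\pi/2}$ on the disc of radius $2\vartheta_0$ about 0. If $|\vartheta+\Re u|\le\vartheta_0$, then (2) gives
$$|\Im y|\le(1+\eta)(1-2\eta)d\le(1-\eta)d.$$
Otherwise $|z(\vartheta+\Re u)|\ge c$, while $|z(\vartheta+u)-z(\vartheta+\Re u)|\le C\delta'/\Delta_1\to0$. In that case $y\in S\cup(-S)$. This proves the claim, so $f(\vartheta+u)$ is analytic and $O(\Lambda)$ on the rectangle.

In $f_m(\vartheta)=\int f(\vartheta+u)K(u)\,du$, the range $|u|>\delta$ contributes $O(\Lambda e^{-l})$, by (5). On $[-\delta,\delta]$, indent the path below 0 and write
$$\frac{\sin Nu}{\pi u}=\frac{e^{iNu}-e^{-iNu}}{2\pi iu}.$$
Move the first term to the upper boundary of the rectangle and the second to the lower boundary. The residue at 0 contributes $f(\vartheta)$. By (5), the vertical sides contribute $O(\Lambda e^{-l})$ and the horizontal sides contribute $O(\Lambda e^{-(1-2\eta)m\delta'})$. Thus, for large $m$,
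$$|f_m(\vartheta)-f(\vartheta)|\le e^{-(1-4\eta)\Lambda}\qquad\text{when }\Delta(\vartheta)\ge2\Delta_1. \tag{7}$$

For $y=\sigma z(\vartheta)$, let $\tilde h(y)=\sigma^{-1}\varphi(y/\sigma)e^{f_m(\vartheta)}$ and $v=\log(\tilde h/p)$. The conditions $\Delta\ge2\Delta_1$ and $\Delta\ge\Delta_1$ read $|y|\le R_0$ and $|y|\le R_1$, where
$$R_0^2\sim R_1^2\sim4s^2(1-3\eta)\Lambda.$$
By (6), $\tilde h=pe^{o(\Lambda)}$ for $|y|\le R_1$. For $\pm y>R_1$,
$$\tilde h(y)=e^{o(\Lambda)}p(\pm R_1)\varphi(y/\sigma)/\varphi(R_1/\sigma).$$
Also $|v|\le C(\Lambda+y^2)$ everywhere. Hence
$$\int_{|y|>R_0}\{\tilde h+(1+|v|)p\}\le\exp\{-(2-6\eta-o(1))\Lambda\}.$$

Let $h_m^\circ=\tilde h/\int\tilde h$. The last display and (7) show that $\int\tilde h\to1$, so $\|\log g\|_\infty=O(\Lambda)$. They also give
$$D(p\|h_m^\circ)=\log\int\tilde h-\int vp\le\int(e^v-1-v)p\le\exp\{-(2-8\eta-o(1))\Lambda\}.$$
Finally, let $\eta$ tend to 0 slowly with $m$. □

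### 4.3. *The tails force a large scale.*

In this subsection and the next, $\lambda$ is a sequence of the form $m^{2/3+o(1)}$, and
$$h\in\mathscr H_m,\qquad H(p,h)\le e^{-\lambda}. \tag{8}$$
Put $v=\log(h/p)$. Fix $0<\eta<1/2$ and define
$$R=2s\sqrt{(1-2\eta)\lambda},\qquad E=\{y\in[-R,R]:|v(y)|>e^{-\eta\lambda}\},\qquad\omega=\frac{R^2/2+R|\mu|}{\sigma^2}.$$
On $[-R,R]$ we have $p\ge\exp\{-2(1-2\eta)\lambda-O(R)\}$. Since $H^2=\int(e^{v/2}-1)^2p$, the length of $E$ satisfies
$$|E|\le e^{-\eta\lambda}\qquad\text{for large }m. \tag{9}$$

**LEMMA 4.4.** *Uniformly under (8), $\omega\le(2/3+o(1))\log m$. Consequently,*
$$\sigma^2\ge(3s^2-o(1))\lambda/\log m.$$

The idea is to continue $v$ to a nonreal point at which $\bar\Phi$ is real. The polynomial part of $v$ is then real, whatever its coefficients, and cannot cancel the imaginary part of the rest.

**PROOF.** The second assertion follows from the first because $\eta$ is arbitrary. Suppose that the first fails. Then, along a subsequence, $\omega\ge(2/3+\varepsilon)\log m$ for some fixed $0<\varepsilon<1$. After passing to a further subsequence and reflecting $p$ and $h$ if necessary, we may assume that $\mu\le0$.

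With $z=(y-\mu)/\sigma$, write
$$v(y)=q(\bar\Phi(z))-F(y),\qquad F(y)=\log p(y)+z^2/2,$$
where $q$ is a real polynomial of degree at most $m$. For $I=[y_0,y_1]\subset[0,R]$, put $z_i=(y_i-\mu)/\sigma$ and $\Omega=\Omega(I)=(z_1^2-z_0^2)/2$. Note that $\Omega([0,R])=\omega$. Call $I$ *admissible* if
$$y_1\ge\log m,\qquad(2/3+\varepsilon)\log m\le\Omega\le m^3,\qquad|E\cap I|\le|I|e^{-\eta\lambda}.$$

*Step 1: a relation for each admissible interval.* Let $I$ be admissible and put $\ell=\sigma/z_1$. Then $z_1\to\infty$ and $\Omega\le|I|/\ell\le2\Omega$.

Let $t(y)=\bar\Phi(z)/\bar\Phi(z_0)$. The ratio $\bar\Phi/\varphi$ is decreasing, so $t(y_1)\le e^{-\Omega}$. Also $\varphi(x)/\bar\Phi(x)\le1+x$ for $x\ge0$, so $|t'|\le2/\ell$ on $I$. Hence $|t(E\cap I)|\le4m^3e^{-\eta\lambda}$.

On $I\setminus E$,
$$|q(\bar\Phi(z))-F(y_0)|\le1+CR^2+\Omega\le2m^3.$$
Thus the polynomial $t\mapsto q(\bar\Phi(z_0)t)-F(y_0)$ is bounded by $2m^3$ on $[0,1]$, outside a set of length at most $2m^{-2/3-\varepsilon}$.

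Let $X=y_1-20\ell$ and consider the disc $|y-X|\le20\ell$. Since $\ell\le|I|/\Omega\le y_1/\Omega$, we have $X\sim y_1$, the disc lies in $S$, and its real diameter lies in $I$.

On the disc, $|z-z_1|\le40/z_1$. It follows that $|F(y)-F(y_0)|\le2m^3$ there. By Lemma 4.2(a) and the bound on $\varphi/\bar\Phi$, also $|t(y)|\le Ct(y_1)\le Cm^{-2/3-\varepsilon}$. Now (4) gives
$$\log|v|\le C\log m+Cm^{2/3-\varepsilon/2}=o(\lambda)\qquad\text{on the disc.}$$

Put $x=(X-\mu)/\sigma$, $z_*=x+i\rho(x)$ and
$$y_*=\mu+\sigma z_*=X+i(\pi+o(1))\ell.$$
Consider harmonic measure at $y_*$ in the upper half-disc. The arc has measure $(4/\pi)\arctan(\pi/20)+o(1)$, which is less than $1/5+o(1)$. The part of $E$ on the diameter has measure at most $|E\cap I|/(\pi\Im y_*)=o(1)$. On the rest of the boundary, $\log|v|\le-\eta\lambda$. Since $\log|v|$ is subharmonic, $|v(y_*)|\le e^{-\eta\lambda/2}$ for large $m$.

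But $q(\bar\Phi(z_*))$ is real, so $|\Im F(y_*)|\le e^{-\eta\lambda/2}$. Written out, this says that
$$x\rho(x)\Big\{1-\frac{\sigma^2(X-a_+)}{s^2(X-\mu)}\Big\}+\Im\log\{1+r(y_*)\}=O(e^{-\eta\lambda/2}). \tag{10}$$
Here $x\rho(x)\to\pi$ and $r(y_*)=O(e^{-cX})$.

*Step 2: $(\mu,\sigma)$ is very close to $(a_+,s)$.* Suppose that $\omega>m^3$ infinitely often. Divide $[R/2,R]$ into $N=\lceil\omega/m^2\rceil$ equal intervals. Each has $\omega/(2N)\le\Omega\le\omega/N$, and by (9) at least one is admissible. For that interval the fraction in (10) is $O(R^2/\omega)=o(1)$. The left side of (10) then tends to $\pi$, which is impossible.

Hence $\omega\le m^3$ eventually, and $[0,R]$ is admissible. The fraction in (10) must tend to 1, so $(R+|\mu|)/\sigma^2\sim R/s^2$ and $\omega\asymp R^2$. Since $\Omega([0,y])\ge\omega y^2/R^2$ for $y\le R$, the intervals $[0,R/2]$ and $[0,\log m]$ are also admissible.

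Apply (10) to $[0,R]$ and to $[0,R/2]$, and multiply by $(X-\mu)/\sigma^2=O(R)$. The affine function
$$X\mapsto(X-\mu)/\sigma^2-(X-a_+)/s^2$$
is then $O(e^{-cR})$ at two points, asymptotic to $R$ and $R/2$. Both of its coefficients are therefore $O(e^{-cR})$, and
$$\sigma=s+O(e^{-cR}),\qquad\mu=a_++O(e^{-cR}). \tag{11}$$

*Step 3: the other components rule this out.* Apply (10) to $[0,\log m]$, for which $x\sim s^{-1}\log m$. By (11) and Lemma 4.1(a),
$$\Im\, r(a_++sz_*)=O(e^{-cR}). \tag{12}$$
In (3), select the term with the smallest $\beta_i$, breaking ties by the largest $\alpha_i$. Call its constants $A,\beta,\alpha$. Then
$$r(a_++sz_*)=A\exp(-\beta z_*^2+\alpha z_*)\{1+O(e^{-cx})\}.$$
By Lemma 4.2(b), the argument of this number is
$$-2\pi\beta+\pi\alpha x^{-1}+2\pi\beta x^{-2}+O(x^{-3}).$$
This argument is at distance at least $cx^{-2}$ from $\pi\mathbb Z$. If $2\beta\notin\mathbb Z$, the first term shows this. If $2\beta\in\mathbb Z$ and $\alpha\ne0$, the second does. In the remaining case $\alpha=0$, so $\beta>0$, and the third does.

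Therefore $|\Im\, r(a_++sz_*)|\ge e^{-C(\log m)^2}$. This contradicts (12), since $R=m^{1/3+o(1)}$. □

### 4.4. *A large scale limits the accuracy in the center.*

We now find a single linear functional that detects the error of every good approximation. This will let us treat mixtures, and hence the Bayes estimate.

**LEMMA 4.5.** *Let $\sigma_0=m^{1/3+o(1)}$ satisfy $\sigma_0=o(\sqrt\lambda)$. Put $\nu=\sqrt{2/\pi}\,m/\sigma_0$ and $L=m^{1/10}$, and fix $\varepsilon>0$. There is a complex function $\chi$ on $[-L,L]$, not depending on $h$, with $|\chi|\le e^{C\sqrt m}$ and the following property. Uniformly over $h$ satisfying (8) and $\sigma\ge\sigma_0$, we have $|v|\le m$ on $[-L,L]$ for large $m$, and*
$$\int_{-L}^L\chi v=(1+o(1))\,e^{-(1+\varepsilon)\nu d}. \tag{13}$$

**PROOF.** Take $\eta=1/4$ in Section 4.3. By Lemma 4.4, $\omega\le\log m$ for large $m$. Define
$$u(y)=\int_0^y\exp\Big\{-\frac{x^2-2\mu x}{2\sigma^2}\Big\}dx .$$
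This is an affine function of $\Phi((y-\mu)/\sigma)$. Hence
$$\log h(y)=\tilde q(u(y))-\frac{y^2-2\mu y}{2\sigma^2}$$
for a polynomial $\tilde q$ of degree at most $m$. This formula extends $\log h$ to an entire function.

We have $u'\le e^\omega\le m$ on $[-R,R]$, and $u'=1+o(1)$ on the complex disc $|y|\le m^{1/4}$. Write $u([-R,R])=[-u_-,u_+]$, so that $u_\pm\ge m^{1/4}/2$. The Cauchy–Schwarz inequality removes the location parameter:
$$\sqrt{u_+u_-}\ge\int_0^Re^{-x^2/(2\sigma^2)}dx\ge\int_0^Re^{-x^2/(2\sigma_0^2)}dx\sim\sigma_0\sqrt{\pi/2}. \tag{14}$$

On $[-u_-,u_+]\setminus u(E)$ we have $|\tilde q|\le C\lambda$, and $|u(E)|\le me^{-\lambda/4}$. By the Remez inequality, $|\tilde q|\le C\lambda$ on the whole interval.

Fix $T>(1+\varepsilon)d/\varepsilon$ such that $p$ has no zero on the line $\Im y=T$. Consider the rectangle $|\Re y|\le L$, $0\le\Im y\le T$. There $|u(y)|\le2L=o(u_\pm)$. The variable $\vartheta$ in Bernstein's inequality for $[-u_-,u_+]$ is real for real $y$, and satisfies
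$$\Big|\frac{d\vartheta}{dy}\Big|=\frac{|u'(y)|}{|(u_+-u(y))(u_-+u(y))|^{1/2}}=\frac{1+o(1)}{\sqrt{u_+u_-}} .$$
Together with (14), this gives
$$|\log h(y)|\le C\lambda\exp\{(1+o(1))\nu\,\Im y\}\qquad\text{on the rectangle.} \tag{15}$$
In particular, $|v|\le m$ on $[-L,L]$.

Let $\zeta$ be a zero of $p$ with $\Im\zeta=d$, of multiplicity $j$. Fix a polynomial $Q$ that vanishes at the other zeros in $0<\Im y<T$ and satisfies $2\pi i\,jQ(\zeta)=1$. Put $\xi=(1+\varepsilon)\nu$ and
$$\Gamma(y)=Q(y)\exp\{i\xi(y-\Re\zeta)-\sqrt m\,(y-\zeta)^2\},\qquad\chi=\Gamma' .$$
On the rectangle,
$$|\Gamma|+|\Gamma'|\le\exp\{-\xi\Im y-\sqrt m(\Re y-\Re\zeta)^2+C\sqrt m\}. \tag{16}$$

Move the integral $\int_{-L}^L\Gamma'\log h$ to the other three sides. By (15) and (16), the vertical sides contribute $O(\exp\{-cm^{7/10}\})$, and the top contributes at most $\exp\{-(\varepsilon-o(1))\nu T\}$. Both are $o(e^{-\xi d})$, because $\nu=m^{2/3+o(1)}$ and $\varepsilon T>(1+\varepsilon)d$.

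Next, integration by parts gives
$$-\int_{-L}^L\Gamma'\log p=\int_{-L}^L\Gamma\,p'/p+o(e^{-\xi d}).$$
Move this integral in the same way. On the three sides $p'/p=O(L)$, so by (16) they contribute $o(e^{-\xi d})$. The only pole is at $\zeta$, and it contributes $2\pi i\,j\Gamma(\zeta)=e^{-\xi d}$. This proves (13). □

**PROOF OF THEOREM 3.3.** Write $\Lambda=\Lambda(m)$ and $\sigma_*=\sigma_*(m)$. Note that $\sigma_*=o(\sqrt\Lambda)$.

We have $|v|\le(1+|v|)|e^v-1|$, and $p\ge e^{-CL^2}$ on $[-L,L]$. Since $\varepsilon$ in (13) is arbitrary, the conditions of Lemma 4.5 and (2) imply that
$$\|h-p\|_1\ge\exp\{-(1+o(1))\Lambda\sigma_*/\sigma_0\}. \tag{17}$$

For (i), suppose that $H(p,h)\le e^{-(1+\delta)\Lambda}$ along a subsequence, with $\delta>0$ fixed. By Lemma 4.4, $\sigma\ge\sigma_*$ eventually. Then (17) with $\sigma_0=\sigma_*$ contradicts $\|h-p\|_1\le2H$. Lemma 4.3 and the inequality $H^2\le D$ complete the proof of (i).

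For (ii), take $\lambda=(1-\delta_m)\Lambda$. Lemma 4.4 provides a sequence $\sigma_0\sim\sigma_*$ such that $\sigma\ge\sigma_0$ throughout $\mathscr N_m$. On the other hand, (17) with $(1+\delta)\sigma_*$ in place of $\sigma_0$ shows that, for large $m$, no member of $\mathscr N_m$ has $\sigma\ge(1+\delta)\sigma_*$. Thus $\sigma/\sigma_*\to1$ uniformly.

Now fix $0<\varepsilon<1$ and apply Lemma 4.5 with $\sigma_0\sim\sigma_*$, so that $\nu d\sim\Lambda$. Since $0\le e^v-1-v\le C(1+|v|)(e^{v/2}-1)^2$, we have, uniformly on $\mathscr N_m$,
$$\int_{-L}^L\chi\,\frac{h-p}{p}=\int_{-L}^L\chi v+O\big(e^{C\sqrt m}H^2(p,h)\big)=(1+o(1))e^{-(1+\varepsilon)\nu d}.$$
The left side is affine in $h$, so its value at every mixture $\bar h$ is also $(1+o(1))e^{-(1+\varepsilon)\nu d}$. Because $|\chi/p|\le e^{C\sqrt m}$, it follows that
$$\|\bar h-p\|_1\ge e^{-(1+\varepsilon+o(1))\Lambda}.$$
Here $\varepsilon$ is arbitrary, and the matching upper bound follows from convexity. □

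## 5. The posterior.

Let $\mathcal L_n=\prod_{i=1}^nh(Y_i)/p(Y_i)$. We use the prior mass and testing method of Ghosal, Ghosh and van der Vaart (2000), with some care because the prior is improper. The two lemmas below hold for every $\gamma>0$. In their proofs, $J'=\lceil(10b^{-1}\log n)^{1/\gamma}\rceil$, so that $c_j\ge n^5c_j^{1/2}$ for $j>J'$.

**LEMMA 5.1.** *Let $m=m_n\to\infty$ with $c_m\le n$. With probability tending to 1,*
$$\log\int\mathcal L_n\,d\Pi\ge-(\log n)^C\{c_m+nD(p\|h_m^\circ)\}.$$

**PROOF.** Let $\psi^\circ$ be the coefficient sequence of $h_m^\circ$. By Lemma 4.3, $|\psi_j^\circ|\le m$. Let $A$ be the set on which
$$|\mu|\le n^{-2},\qquad|\sigma-\sigma_*(m)|\le n^{-2},\qquad0\le\tau-\sqrt{c_m}\le1,$$
and $|\psi_j-\psi_j^\circ|\le(nj)^{-2}$ for all $j$.

The condition on $\tau$ has probability at least $e^{-Cc_m}$. Given such a $\tau$, the condition on $\psi_j$ has probability at least $n^{-C}e^{-Cm^2c_m}$ for $j\le m$, and at least $n^{-C}$ for $m<j\le J'$. For $j>J'$ it has probability at least $1-2\bar\Phi(j)$. Since $m\le J'$, we obtain $\log\Pi(A)\ge-(\log n)^Cc_m$.

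By Markov's polynomial inequality, the derivative of $\log g(\cdot\mid\psi^\circ)$ is bounded by $2m^3$. Changing first $(\mu,\sigma)$ and then $\psi$, we find that on $A$, for large $n$,
$$|\log(h/h_m^\circ)(y)|\le(1+y^2)/n.$$
So on $A$,
$$\log\mathcal L_n\ge-V-n^{-1}\sum_{i=1}^n(1+Y_i^2),\qquad V=\sum_{i=1}^n\log(p/h_m^\circ)(Y_i).$$
Finally, $\mathrm E V=nD(p\|h_m^\circ)$ and $\mathrm EV^-\le\mathrm Ee^{-V}=1$. Hence $V^+=O_P(1+nD(p\|h_m^\circ))$. □

Define
$$\mathscr S_n=\{|\psi_j|\le4wnj/c_j\text{ for all }j\},\qquad\mathscr G_n(\epsilon)=\mathscr S_n\cap\{H(p,h)\le\epsilon\}.$$

**LEMMA 5.2.** *Let $n^{-1/2+a}\le\epsilon_n\le1$ for some fixed $a>0$. With probability tending to 1,*
$$\int_{\mathscr G_n(\epsilon_n)^c}\mathcal L_n\,d\Pi\le e^{-cn\epsilon_n^2}.$$

**PROOF.** We condition on $Y_1\ne Y_2$ and use the two-observation identity for location–scale families [Berger, Pericchi and Varshavsky (1998)]. Let $z_i=(Y_i-\mu)/\sigma$ and $h_0(z)=\varphi(z)g(\Phi(z)\mid\psi)$. A change of variables gives
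$$h(Y_1)h(Y_2)\,\frac{d\mu\,d\sigma}{\sigma}=\frac{h_0(z_1)h_0(z_2)}{|Y_1-Y_2|}\,dz_1dz_2$$
on the half-plane where $z_1,z_2$ are ordered as $Y_1,Y_2$ are. The total mass is $1/(2|Y_1-Y_2|)$ for every $\psi$. Thus the posterior $\Pi_2$ given $Y_1,Y_2$ is proper, and under it $(\tau,\psi)$ has its prior law. Up to a factor that depends only on $Y_1,Y_2$, we may replace $\mathcal L_n\,d\Pi$ by $\prod_{i\ge3}(h/p)(Y_i)\,d\Pi_2$.

Outside $\mathscr S_n$, either $\tau>2w\sqrt n$ or $|c_j\psi_j/\tau|>2j\sqrt n$ for some $j$. Hence $\Pi_2(\mathscr S_n^c)\le Ce^{-2n}$.

On $\mathscr S_n$, both $\log g$ and its derivative are bounded by $Cn$. The conditional density of $(z_1,z_2)$ is then at most $e^{Cn}\varphi(z_1)\varphi(z_2)$. It follows that
$$\mathscr S_n'=\mathscr S_n\cap\{|z_1|\le n,\ |z_2|\le n,\ |z_1-z_2|\ge e^{-n^2}\}$$
has $\Pi_2$-probability at least $1-e^{-n}$ for large $n$.

We next cover $\mathscr S_n'$. For large $n$, we have $|z_1|\le n$ and $|\log\sigma|\le2n^2$ on this set. In the coordinates $(z_1,\log\sigma)$, the derivatives of $\log h$ are bounded by $Cn^2(1+z^2)$. Also $\int z^4h_0(z)\,dz\le Cn^2$, because $g\le e^{Cn}$. So $h$ is Lipschitz in these coordinates for the Hellinger distance, with constant $n^C$.

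A change in $\psi$ alters $\log h$ by at most twice the uniform change in $\sum\psi_j\phi_j$, and the terms with $j>J'$ total $O(n^{-2})$. A grid in the remaining $J'+2$ coordinates therefore covers $\mathscr S_n'$ by $\exp\{(\log n)^C\}$ Hellinger balls of radius $1/n$. After doubling the radius, we can cover $\mathscr S_n'\cap\{H>\epsilon_n\}$ with balls centered in that set.

For any density $h_1$, there is a test based on $n-2$ observations whose error probabilities are at most $\exp\{-c(n-2)H^2(p,h_1)\}$, both under $p$ and under every $h$ with $H(h,h_1)<H(p,h_1)/2$. Here $c$ is universal [Ghosal and van der Vaart (2017), Appendix D].

Let $T_n$ be the maximum of these tests over the centers. Then $\mathrm ET_n\to0$, and by Fubini's theorem
$$\mathrm E\Big[(1-T_n)\int_{\mathscr G_n(\epsilon_n)^c}\prod_{i\ge3}\frac{h(Y_i)}{p(Y_i)}\,d\Pi_2\Big]\le e^{-n}+e^{-c(n-2)\epsilon_n^2}.$$
Markov's inequality gives the result, with a smaller $c$. □

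**PROOF OF THEOREM 3.1.** Let $m$ be the largest integer with $c_m\le ne^{-2\Lambda_n}$, and let $M$ be the smallest integer with $c_M\ge ne^{3\Lambda_n}$. Since $\Lambda_n=o(\log n)$, both are asymptotic to $J_n$. Hence $\Lambda(m)\sim\Lambda(M)\sim\Lambda_n$. By Lemmas 4.3 and 5.1, with probability tending to 1,
$$\log\int\mathcal L_n\,d\Pi\ge-ne^{-(2-o(1))\Lambda_n}. \tag{18}$$

Let $h^{[M]}\in\mathscr H_M$ be obtained from $h$ by setting $\psi_j=0$ for $j>M$. On $\mathscr S_n$, for large $n$,
$$\|\log(h/h^{[M]})\|_\infty\le Cn\sum_{j>M}\frac{j^{3/2}}{c_j}\le\frac{nM^C}{c_M}\le e^{-2\Lambda_n}. \tag{19}$$
Thus truncation moves $h$ by $O(e^{-2\Lambda_n})$, both in Hellinger distance and in $L_1$.

Take $\epsilon_n=e^{-(1-\eta_n)\Lambda_n}$, where $\eta_n\to0$ slowly enough. By (18) and Lemma 5.2, with probability tending to 1 the posterior mass outside $\mathscr G_n(\epsilon_n)$ is at most $e^{-\sqrt n}$. By (19), the truncations of the members of $\mathscr G_n(\epsilon_n)$ lie in a set $\mathscr N_M$ of the form considered in Theorem 3.3(ii). That result proves (i).

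On the same event, $\hat h_n$ is within $O(e^{-2\Lambda_n})$ in $L_1$ of a mixture of members of $\mathscr N_M$. Theorem 3.3(ii) then gives the $L_1$ assertion in (ii), and with it the Hellinger lower bound. The Hellinger upper bound follows from the convexity of $H^2$.

For (iii), fix $0<\delta<1$. By Theorem 3.3(i) and (19), the set $\mathscr G_n(e^{-(1+\delta)\Lambda_n})$ is empty for large $n$. Lemma 5.2 therefore bounds the whole integral $\int\mathcal L_n\,d\Pi$. Together with (18), this gives
$$-\log\int\mathcal L_n\,d\Pi=n\exp\{-(2+o_P(1))\Lambda_n\}.$$

The log marginal likelihood of the normal model is $-\frac n2\log(2\pi e\hat\sigma^2)+O_P(\log n)$, where $\hat\sigma^2$ is the sample variance. By the central limit theorem, subtracting $\sum\log p(Y_i)$ from it leaves $-nD_0+O_P(\sqrt n)$. Hence
$$\log B_n=-nD_0-\log\int\mathcal L_n\,d\Pi+O_P(\sqrt n).$$
The last term is negligible because $\Lambda_n=o(\log n)$. □

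**PROOF OF THEOREM 3.2.** We may assume that $\varepsilon<1/2$. Let $m$ be the smallest integer with $\Lambda(m)\ge\log n$. Lemma 4.3 gives $nD(p\|h_m^\circ)\to0$. Also $m^{2/3}=o(\log n)$, so $c_m=n^{o(1)}$ when $\gamma\le2/3$. By Lemma 5.1, $\log\int\mathcal L_n\,d\Pi\ge-n^{o(1)}$ with probability tending to 1.

Now apply Lemma 5.2 with $\epsilon_n=n^{-1/2+\varepsilon}$. With probability tending to 1, the posterior mass of $\{H>\epsilon_n\}$ is at most $\exp(-cn^{2\varepsilon})$. The assertion about $\hat h_n$ follows from the convexity of $H^2$. □

## 6. Discussion.

The conditions of VW bound the growth of $c_j$ from below. Our results show that accuracy at normal mixtures bounds it from above. The weights $2^j$ grow too quickly, while $\exp(j^{2/3})$ gives a nearly parametric rate.

Theorem 3.3 also limits every estimator that takes values in $\mathscr H_m$, including maximum likelihood and plug-in estimates. For such an estimator to have Hellinger error $n^{-a}$ at (1), with $a>0$ fixed, $m$ must be at least of order $(\log n)^{3/2}(\log\log n)^{-1/2}$.

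VW argue that freeing the location and scale relieves the nonparametric component, and Lemma 4.4 supports this. If $\sigma$ is kept bounded, the best Hellinger error in $\mathscr H_m$ is only $e^{-o(\Lambda(m))}$. However, the gain does not come from estimating the scale of the data. With geometric weights, $\sigma$ grows like $(\log n/\log\log n)^{1/3}$ under the posterior and acts as a smoothing parameter.

Our results identify the leading term of the exponent for each fixed mixture. They are not uniform in $p$, and since $J_n$ grows very slowly they should not be read as numerical predictions for moderate samples. We have treated only the normal nominal family. The constraint in Lemma 4.4 depends on the nominal tails, and it would be interesting to find the corresponding exponent for the $t$ family suggested by VW.

## APPENDIX

**PROOF OF LEMMA 4.1.** Let $y\in S$ and $z=(y-a_+)/s$. If $C_0$ is large, then $\Re(z^2)\ge(\Re z)^2/2$. Part (a) now follows from (3). The same argument applies on $-S$, using the smallest mean among the widest components.

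Thus $p$ has no zeros in $S\cup(-S)$. The remaining part of a horizontal strip is bounded, so it contains finitely many zeros. The function $p$ is entire of order at most 2. If it had no zeros, Hadamard's theorem would make $1+r$ the exponential of a polynomial. Since $r\to0$ along the positive axis, this would force $r\equiv0$, contrary to $k\ge2$. This proves (b). It also shows that $d>0$, because $p$ is positive on the real line.

The set $U_\eta$ is simply connected and contains no zeros, so $\log p$ continues to it. The bounds in (c) follow from (a) on the two sectors, and from compactness on the rest. □

**PROOF OF LEMMA 4.2.** For complex $z$,
$$\bar\Phi(z)=\varphi(z)W(z),\qquad W(z)=\int_0^\infty e^{-zu-u^2/2}\,du.$$
This gives (a). Uniformly for $0\le\rho\le1$, as $x\to\infty$,
$$\Re W(x+i\rho)=x^{-1}\{1+O(x^{-2})\},\qquad\Im W(x+i\rho)=-\rho x^{-2}\{1+O(x^{-2})\}.$$
So the continuous argument of $\bar\Phi(x+i\rho)$ is $-x\rho\{1+x^{-2}+O(x^{-4})\}$. By the intermediate value theorem it equals $-\pi$ for some $\rho$, which proves (b).

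In (c), the value of $z'(0)$ follows by differentiation. The asymptotic formula follows from $\bar\Phi(|z(\vartheta)|)=(1-\cos\Delta)/2\asymp\Delta^2$, where $\Delta=\Delta(\vartheta)$.

Let $z_0=z(\vartheta)$. On the disc of radius $c/(1+|z_0|)$ about $z_0$, we have $|\varphi(z)/\varphi(z_0)-1|\le1/2$. Hence $\Phi$ is one-to-one there, and its image contains a disc about $\Phi(z_0)$ whose radius is of order
$$\varphi(z_0)/(1+|z_0|)\asymp\bar\Phi(|z_0|)\asymp\Delta^2.$$
Also $|\sin(\vartheta+u)-\sin\vartheta|\le C|u|\Delta$ for $|u|\le\Delta$. Therefore $z(\vartheta+u)-z_0$ is analytic and bounded by 1 for $|u|\le c\Delta$. The Schwarz lemma gives the stated bound. □

## REFERENCES

BERGER, J. O., PERICCHI, L. R. and VARSHAVSKY, J. A. (1998). Bayes factors and marginal distributions in invariant situations. *Sankhyā Ser. A* **60** 307–321.

BORWEIN, P. and ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

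BOYD, J. P. (1982). The optimization of convergence for Chebyshev polynomial methods in an unbounded domain. *J. Comput. Phys.* **45** 43–79.

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.* **2** 1281–1299.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

GHOSAL, S. and VAN DER VAART, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge Univ. Press.

HELMS, H. D. and THOMAS, J. B. (1962). Truncation error of sampling-theorem expansions. *Proc. IRE* **50** 179–184.

LUO, Y. and LUO, X. (2026). The minimax optimal convergence rate of posterior density in the weighted orthogonal polynomials. arXiv:2603.18490.

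MARRON, J. S. and WAND, M. P. (1992). Exact mean integrated squared error. *Ann. Statist.* **20** 712–736.

RIVOIRARD, V. and ROUSSEAU, J. (2012). Posterior concentration rates for infinite dimensional exponential families. *Bayesian Anal.* **7** 311–334.

SCRICCIOLO, C. (2006). Convergence rates for Bayesian density estimation of infinite-dimensional exponential families. *Ann. Statist.* **34** 2897–2920.

SHEN, X. and WASSERMAN, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

TOKDAR, S. T., JIANG, S. and CUNNINGHAM, E. L. (2022). Heavy-tailed density estimation. arXiv:2211.09223.

VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36** 1435–1463.

VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2011). Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.* **12** 2095–2119.

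VERDINELLI, I. and WASSERMAN, L. (1998). Bayesian goodness-of-fit testing using infinite-dimensional exponential families. *Ann. Statist.* **26** 1215–1241.
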